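# Few Thresholds Force Many Queries: Lower Bounds for Non-Adaptive Group Testing over Large Domains

Claude

*Autonomous unpublished manuscript*

## Abstract

In Group Testing with count feedback, a hidden subset $K$ of an $n$-element domain is identified from queries $Q$, each answered by a fixed function of $|Q\cap K|$. Known lower bounds beyond the counting bound rely on saturating the queries, and give nothing when the feedback still changes at counts of order $|K|$.

We prove a lower bound that applies wherever these changes, called thresholds, are placed. It holds for deterministic non-adaptive algorithms that identify all sets of size between $k/2$ and $k$, over domains with $\ln n\ge k^{200}$. In this setting, up to factors polylogarithmic in $k$, we obtain three results.

* A single threshold $t\le k/2$ requires $(k^2/\sqrt t)\log n$ queries. For $t=k/2$ this exceeds the counting bound by a factor $\sqrt k$.
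* Every feedback with $r$ thresholds requires $k^{3/2}r^{-5/2}\log n$ queries.
* If counts are clipped to $[\alpha-w,\alpha]$, where $\sqrt\alpha\le w\le\alpha\le k/2$, and rounded down to even numbers, and emptiness is also reported, then $(k^2/w)\log n$ queries are necessary and sufficient.

## 1 Introduction

A non-adaptive Group Testing algorithm is a list of subsets, called queries, of a domain $N$ of size $n$. The answers must determine a hidden set $K$ of at most $k$ elements. In most variants the answer to $Q$ is $f(|Q\cap K|)$ for a fixed function $f$, which we call a *count feedback*. The choice of $f$ matters a great deal. Reporting emptiness leads to about $k^2\log n$ queries, and reporting the whole count leads to about $k\log n$.

Kowalski and Pajak [13] set out to explain this difference. For the capped count $\min\{|Q\cap K|,\alpha\}$ they showed that the dependence on $k$ is essentially $(k/\alpha)^2+k$. So a feedback that changes its value only $\sqrt k$ times can be as good as the full count.

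Their lower bound hides an element by overloading every query that contains it. This leaves open whether far fewer changes would suffice if they were placed higher. A feedback that compares the count with $k/2$ cannot be overloaded in this way, and to our knowledge nothing beyond the counting bound was known for it.

We show that, over large domains and with the size of $K$ unknown, a few changes never suffice.

### 1.1 Our results

A *threshold* of $f$ is an integer $t\in\{1,\dots,k\}$ with $f(t)\ne f(t-1)$. An integer $q\ge2$ is *admissible* if none of $q+1,2q+1,3q+1,\dots$ is a threshold. The *bands* and the *weight* of $f$ are
$$\mathcal B=\Big\{\big\lfloor\sqrt{t/q}\big\rfloor:\ t\text{ is a threshold}\Big\},\qquad \omega=\sum_{b\in\mathcal B}(b+1).$$
A band is counted once, however many thresholds it contains.

Let $m_f(n,\ell,k)$ be the least number of queries that distinguish all sets of size between $\ell$ and $k$.

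| Feedback | Earlier lower bound | New lower bound | Upper bound (Thm 3) |
|---|---|---|---|
| One threshold $t\le k/2$ | $(k/t)^2+k$ | $k^2/\sqrt t$ | $k^2$ |
| $r$ thresholds, all at most $\alpha\le k/2$ | $(k/\alpha)^2+k$ | $k^2/(r^{5/2}\sqrt\alpha)$ | $k^2/r$ |
| Number of binary digits of the count | $k$ | $k^{3/2}$ | $k^2$ |
| Rounded count with range $w$ (Thm 4) | $(k/\alpha)^2+k$ | $k^2/w$ | $k^2/w$ |

*Table 1. Bounds on $m_f(n,k/2,k)$ for $\ln n\ge k^{200}$. A factor $\log n$ and factors polylogarithmic in $k$ are omitted. The earlier bounds come from [7, 13] and from counting.*

**Main result: a lower bound for every count feedback.**

**Theorem 1.** *There is an absolute constant $c>0$ with the following property. Let $k\ge2$ and $\ln n\ge k^{200}$. For every count feedback $f$ with at least one threshold and every admissible $q$,*
$$m_f(n,k/2,k)\ \ge\ c\,\frac{k^2\ln n}{q^2\,\omega\,\ln^3k}.$$

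We construct a set $K$ and an element $x$ whose insertion changes no answer. A query containing $x$ is harmless if its count is far from all thresholds, or if its count is a positive multiple of $q$. We choose the size of $K$ so that most queries are of the first kind. The remaining queries are few enough to be handled by the pigeonhole principle.

The difficulty is that imposing congruences on some queries may shift the counts of the others. We first pass to a part of the domain in which all dense subsets look alike to the queries. We then assemble $K$ from petals of sunflowers with a prescribed petal size.

A small admissible $q$ always exists, which gives the following bound.

**Theorem 2.** *Let $k\ge 2$ and $\ln n\ge k^{200}$. If $f$ has $r\ge1$ thresholds and the largest is $\alpha$, then*
$$m_f(n,k/2,k)=\Omega\left(\frac{k^2\log n}{r^{5/2}\sqrt\alpha\,\log^{9/2}k}\right).$$

In this range of $n$, an algorithm with $k^{1+o(1)}\log n$ queries therefore needs at least $k^{1/5-o(1)}$ thresholds. In particular, a monotone feedback must return $(1/5-o(1))\log_2k$ bits per query. By contrast, one non-monotone bit, the parity of the count, suffices [2].

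**Existential result.** Let $r(s)$ be the number of thresholds that are at most $s$.

**Theorem 3.** *Let $2\le k\le n$, $0\le\ell\le k$ and $\ell'=\max\{\lceil\ell\rceil,1\}$. If $r(\ell')\ge1$, then*
$$m_f(n,\ell,k)=O\Big(\log k\cdot\log n\cdot\max_{\ell'\le s\le k}\frac{s^2}{r(s)}\Big).$$

**Tight bounds.** The two bounds meet for a detector with a floor $\beta$, a cap $\alpha$ and a step $\Delta$, which also reports emptiness:
$$g(s)=\Big(\min\{s,1\},\ \big\lfloor\min\{\max\{s,\beta\},\alpha\}/\Delta\big\rfloor\Big).$$

**Theorem 4.** *Fix an integer $\Delta\ge2$. Let $k\ge2$ and $\ln n\ge k^{200}$. Let $0\le\beta<\alpha\le k$ be integers with $w:=\alpha-\beta\ge\sqrt\alpha$. Up to factors polylogarithmic in $k$:*

* *$m_g(n,0,k)$ equals $(\beta^2+k^2/w)\log n$;*
* *if $\alpha\le k/2$, then $m_g(n,k/2,k)$ equals $(k^2/w)\log n$.*

For example, the exact count capped at $\lceil\sqrt k\rceil$ needs $O(k\log n)$ queries (Lemma 4). Rounding it down to an even number raises this to about $k^{3/2}\log n$ over large domains.

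Our lower bounds do not cover sets of exactly known size or domains of size polynomial in $k$. For a single threshold, a gap of $\sqrt t$ remains.

**Document structure.** Section 2 reviews earlier work and Section 3 fixes the model. Section 4 proves Theorem 1, and Section 5 derives Theorems 2 and 4. The combinatorial tools are proved in Section 6 and the upper bounds in Section 7. Section 8 lists open directions.

## 2 Previous and related work

For the emptiness feedback, $\Omega(k^2\log n/\log k)$ queries are necessary over large domains [8]. Caps were studied in [13]. A framework that limits both the input and the output of the feedback was introduced in [12].

Threshold Group Testing is due to Damaschke [5]. In its standard form, only an upper bound on $|K|$ is given, and $|K|$ is at least the threshold. Cheraghchi [3] obtained nearly matching bounds for constant thresholds. For a general threshold $t$, De Marco et al. [7] proved the lower bound $\Omega(\min\{(k/t)^2,n/t\})$. They also proved the upper bound $O((k^2/\sqrt t)\log(n/k))$ for sets of size exactly $k$.

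Chung, Matsumoto and Mazumdar [4] recently showed that a family bisecting every $k$-set has $\Omega(k)$ members. They note that the counting bound is still the best lower bound for $t=k/2$ and sets of size exactly $k$. Our lower bound has the same form as the upper bound of [7], but it concerns unknown size and does not settle their question.

Feedbacks with several thresholds are known as semiquantitative [9]. De Marco, Jurdziński and Kowalski [6] reach the counting bound with an interval of about $\sqrt{k\log k}$ thresholds.

Several ingredients of our proof are known.

* Lemma 2 is a special case, with explicit constants, of the sunflower theorem of Bradač, Bucić and Sudakov [1]. It extends the Frankl–Wilson theorem [11]. We include a proof, which follows their closure method and an inclusion–exclusion argument modulo a prime, as in [14].
* Lemma 1 is an energy-increment argument of the kind used for regularity lemmas.
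* Properties (a) and (b) in Section 4.2 adapt the counting of private subsets in cover-free families [10].
* The upper bounds are standard applications of the probabilistic method.

## 3 The model and the problem

The domain $N$ has $n$ elements. An algorithm is a sequence $Q_1,\dots,Q_m$ of subsets of $N$. It *distinguishes* $K$ from $K'$ if $f(|Q_i\cap K|)\neq f(|Q_i\cap K'|)$ for some $i$. There is no restriction on computation. If no sequence distinguishes all the required sets, then $m_f=\infty$.

The model of [13] corresponds to $m_f(n,0,k)$. Threshold Group Testing with $t\le k/2$ corresponds to $m_f(n,t,k)$. Both quantities are at least $m_f(n,k/2,k)$, so Theorem 1 applies to both.

We identify queries with their indices. The *profile* of a nonempty set $X\subseteq N$ is the vector $p(X)\in[0,1]^m$ with $p_i(X)=|Q_i\cap X|/|X|$. Throughout,
$$\Lambda=\ln n,\qquad L=\ln k,\qquad\lambda=5\sqrt L .$$

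## 4 Lower bound

### 4.1 Combinatorial tools

The three lemmas below are proved in Section 6. In the proof of Theorem 1 we will have
$$k\ge24,\qquad\Lambda\ge k^{200},\qquad\Lambda/2\le m\le k^2\Lambda.\tag{1}$$
Under (1), for $0<\delta\le1/2$, the number of sets of at most $\delta\Lambda$ queries is at most
$$\Big(\frac{em}{\delta\Lambda}\Big)^{\delta\Lambda}\le n^{\delta\ln(ek^2/\delta)}.\tag{2}$$

**Homogeneous sets.** A set $V$ is *$D$-homogeneous around* $p\in[0,1]^m$ if $\|p(X)-p\|_1\le D$ for every $X\subseteq V$ with $|X|\ge e^{-k}|V|$.

**Lemma 1.** *For every nonempty $U\subseteq N$ and every $H\ge3$ there is $V\subseteq U$ with $|V|\ge e^{-2H}|U|$ such that every nonempty $X\subseteq V$ satisfies*
$$\|p(X)-p(V)\|_1\le4m\sqrt{\frac{\ln H+\ln(|V|/|X|)}{H}}.$$

**Sunflowers with a prescribed petal size.**

**Lemma 2.** *Let $j$ be a prime and let $R\ge1$. Let $\mathcal F$ be a family of more than $v^{j-1}(4^jjR)^j$ subsets of a $v$-element set, each of size $2j-1$. Then there are a set $A$ of size $j-1$ and at least $R$ pairwise disjoint sets $P$ of size $j$ with $A\cup P\in\mathcal F$.*

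**Bundles.** Fix $p\in[0,1]^m$. Query $i$ is *irregular* for a $j$-element set $P$ if
$$\Big|\sqrt{|Q_i\cap P|}-\sqrt{jp_i}\Big|>\lambda,$$
and *regular* otherwise.

Given a set $Z$ of queries, a *$(j,Z)$-bundle around $p$* is a family of at least $n^{1/10}$ pairwise disjoint $j$-element sets with two properties:

* for every $i\in Z$, all members $P$ have the same value of $|Q_i\cap P|$ modulo $q$;
* all members have the same set of irregular queries, called the *exceptional set* of the bundle.

**Lemma 3.** *Assume (1). Let $j\le k/6$ be a prime and let $q^{|Z|}\le n^{j/10}$. Let $V$ be $D$-homogeneous around $p$, where $|V|\ge n^{2/5}$ and $D\le\Lambda k^{-6}$. Then there is a $(j,Z)$-bundle around $p$, consisting of subsets of $V$, whose exceptional set has at most $2\Lambda k^{-23}+jD$ queries.*

### 4.2 Construction of two indistinguishable sets and analysis

*Proof of Theorem 1.* Put $y=k/(6q)$. Suppose that $Q_1,\dots,Q_m$ distinguish all sets of size between $k/2$ and $k$, and that
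$$m<\frac{ck^2\Lambda}{q^2\omega L^3}=\frac{36c\,y^2\Lambda}{\omega L^3}.\tag{3}$$

Counting the possible answers gives $(k+1)^m\ge\binom nk\ge n^{k/2}$, so $m\ge\Lambda/2$. Together with (3), this yields $y^2>L^3/(72c)$. For small $c$ it follows that $y\ge2$, that (1) holds, and that
$$\rho:=4\lambda^2/y=100L/y$$
lies between $1/k$ and $1/4$.

The choice of $\rho$ has the following consequence.

> (∗) If $j\ge y$, $p_i\ge\rho$, and query $i$ is regular for a $j$-element set $P$, then $Q_i\cap P\ne\emptyset$.

Indeed, in that case $\sqrt{jp_i}\ge2\lambda$.

**Step 1: the element $x$.** Apply Lemma 1 to $N$ with $H=\Lambda/10$. We obtain a set $V^*$ with $|V^*|\ge n^{4/5}$. Write $p^*=p(V^*)$. For a set $S$ of queries, let $V^*_S$ consist of the elements of $V^*$ that lie in every query of $S$. Call query $i$ *light* if $p^*_i<\rho$.

**Claim A.** *There is $x\in V^*$ with the following properties.*

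(a) *Every set $S$ of at most $\Lambda/(100L)$ queries containing $x$ has $|V^*_S|\ge\sqrt n$.*

(b) *Every set $S$ of at most $\Lambda k^{-20}$ queries containing $x$ has $|V_S^*|\ge n^{-k^{-18}}|V^*|$.*

(c) *At most $4\rho m$ light queries contain $x$.*

(d) *$\sum_{i:\,x\in Q_i}1/p_i^*\le4m$.*

Choose $x$ uniformly from $V^*$. If (a) or (b) fails because of $S$, then $x$ lies in the small set $V^*_S$.

By (2), there are at most $n^{1/20}$ sets of queries of the size allowed in (a). So (a) fails with probability at most $n^{1/20+1/2-4/5}<1/10$. There are at most $n^{k^{-18}/2}$ sets of the size allowed in (b). So (b) fails with probability at most $n^{-k^{-18}/2}<1/10$.

Query $i$ contains $x$ with probability $p_i^*$. Hence the quantities in (c) and (d) have expectations at most $\rho m$ and $m$. By Markov's inequality, each of (c) and (d) fails with probability at most $1/4$. ∎

Fix such an $x$, and let $W$ be the set of light queries containing it.

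**Step 2: covering the light queries.** The number $1$ may be a threshold, so $K$ has to meet every query that contains $x$. Typical subsets of $V^*$ may miss the light queries, so we prepare a second source of elements.

**Claim B.** *There is a set $V_1$ with $|V_1|\ge n^{2/5}$ that is $\Lambda k^{-24}$-homogeneous around $p(V_1)$, and for which*
$$T_0=\{i\in W:\ p_i(V_1)<\rho\}$$
*has at most $\Lambda k^{-22}$ members.*

Let $h=\lfloor1/(4\rho)\rfloor\ge1/(8\rho)$. Split $W$ into $\lceil|W|/h\rceil$ blocks of at most $h$ queries. A *batch* consists of one uniformly random query from each block, chosen independently. By (c) and (3), for small $c$, a batch has at most
$$32\rho^2m+1\le\Lambda/(100L)$$
queries.

Put $\tau=\lceil\Lambda k^{-22}\rceil$, $\theta=e^{-2\sqrt\Lambda}$ and $u=\lfloor\sqrt n\rfloor$. Fix $T\subseteq W$ with $|T|=\tau$. Call a batch $S$ *poor for $T$* if $|S\cap T|<2\rho\tau$. The number $|S\cap T|$ is a sum of independent indicators with mean at least $4\rho\tau$. By the Chernoff bound and (1), a batch is poor for $T$ with probability at most
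$$e^{-\rho\tau/2}\le e^{-\Lambda k^{-23}/2}\le\theta/20.$$

Draw $u$ independent batches. The probability that at least $\theta u/2$ of them are poor for $T$ is at most $2^{-\theta u/2}<2^{-m}$. So we can fix batches $S_1,\dots,S_u$ of which fewer than $\theta u/2$ are poor for any one $T$.

By (a), there are distinct elements $z_1,\dots,z_u$ with $z_a\in V^*_{S_a}$. Apply Lemma 1 to $\{z_1,\dots,z_u\}$ with $H=\sqrt\Lambda$, and call the result $V_1$. Then $|V_1|\ge\theta u\ge n^{2/5}$. By (1), $V_1$ is homogeneous around $p(V_1)$ with parameter at most
$$4k^2\Lambda\sqrt{(\ln\Lambda+k)/\sqrt\Lambda}\le\Lambda k^{-24}.$$

Suppose $T_0$ contained a set $T$ of size $\tau$. At least half of the elements of $V_1$ come from batches that are not poor for $T$. Each of these elements lies in at least $2\rho\tau$ queries of $T$. Thus $\sum_{i\in T}p_i(V_1)\ge\rho\tau$, contradicting the definition of $T_0$. ∎

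**Step 3: the size of $K$.** Put $\pi_i=p_i(V_1)+2p_i^*$. For an integer $j\ge1$, define the set of *critical* queries
$$Z_j=\Big\{i:\ x\in Q_i\ \text{ and }\ \big|\sqrt{j\pi_i}-b\big|\le2\lambda\ \text{ for some }b\in\mathcal B\Big\}.$$

**Claim C.** *Some prime $j\in[y,2y)$ satisfies $q^{|Z_j|}\le n^{j/10}$.*

Fix a query $i$ containing $x$ and a band $b$. The condition above confines $j\pi_i$ to an interval of length at most
$$\max\{8\lambda b,\,16\lambda^2\}\le16\lambda^2(b+1).$$
Since $\pi_i\ge2p_i^*>0$, at most $9\lambda^2(b+1)/p_i^*$ integers $j$ satisfy it. Summing over $b$ and $i$, and using (d), gives
$$\sum_j|Z_j|\le36\lambda^2\omega m=900L\omega m.$$

By Chebyshev's estimates, $[y,2y)$ contains at least $c_0y/L$ primes, for an absolute constant $c_0>0$. Since $\ln q\le L$, one of these primes satisfies
$$|Z_j|\ln q\le\frac{900L^3\omega m}{c_0y}\le\frac{32400\,c}{c_0}\,y\Lambda\le\frac{j\Lambda}{10},$$
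provided $c$ is small. ∎

Fix this prime $j$ and write $Z=Z_j$. Note that $j<2y\le k/6$.

**Step 4: three bundles.** By Lemma 1 and (1), $V^*$ is $\Lambda k^{-24}$-homogeneous around $p^*$. Lemma 3 therefore provides:

* a $(j,Z)$-bundle $\mathcal P_1$ in $V_1$ around $p(V_1)$;
* a $(j,Z)$-bundle $\mathcal P_2$ in $V^*$ around $p^*$.

Their exceptional sets $E_1$ and $E_2$ have at most $\Lambda k^{-22}$ queries each.

The third bundle covers the queries that these two may miss. Let $S$ consist of the queries of $E_1\cup E_2\cup T_0$ that contain $x$, and put $V_3=V^*_S$. Since $|S|\le\Lambda k^{-20}$, property (b) gives
$$|V_3|\ge n^{-k^{-18}}|V^*|\ge n^{2/5}.$$
Every $X\subseteq V_3$ with $|X|\ge e^{-k}|V_3|$ is a subset of $V^*$. The conclusion of Lemma 1 for $V^*$ gives
$$\|p(X)-p^*\|_1\le4k^2\Lambda\sqrt{\frac{10(\ln\Lambda+k+\Lambda k^{-18})}{\Lambda}}\le18\Lambda k^{-7}\le\Lambda k^{-6}.$$

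So $V_3$ is homogeneous around the same vector $p^*$ that was used to define $Z$. Lemma 3 provides a $(j,Z)$-bundle $\mathcal P_3$ in $V_3$ around $p^*$. Its exceptional set $E_3$ has at most $\Lambda k^{-5}$ queries.

**Step 5: the set $K$.** Let $E=E_1\cup E_2\cup E_3$. Then $q^{|E|}\le n^{1/100}$. So each bundle has at least $n^{9/100}>2k$ members whose counts agree modulo $q$ on every query of $E$.

From these members choose $q$ for each bundle, so that all $3q$ chosen sets are pairwise disjoint and avoid $x$. This can be done greedily. At any moment at most $k$ elements are forbidden, and each lies in at most one member of a given bundle.

Let $K$ be the union of the chosen sets. Then $|K|=3qj\in[k/2,k)$.

**Claim D.** *If $x\in Q_i$, then $|Q_i\cap K|+1$ is not a threshold.*

First we check that $Q_i$ meets $K$.

* If $i\in S$, then $Q_i$ contains every member of $\mathcal P_3$.
* If $i\notin S$ and $i$ is not light, then $Q_i$ meets every member of $\mathcal P_2$, by (∗).
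* If $i\notin S$ and $i$ is light, then $p_i(V_1)\ge\rho$. So $Q_i$ meets every member of $\mathcal P_1$, by (∗).

*Case 1: $i\in Z\cup E$.* The $q$ sets chosen from any one bundle have congruent counts. Hence $|Q_i\cap K|$ is a positive multiple of $q$, and the claim follows because $q$ is admissible.

*Case 2: $i\notin Z\cup E$.* Query $i$ is regular for all $3q$ chosen sets $P$. Consider the vector in $\mathbb R^{3q}$ with entries $\sqrt{|Q_i\cap P|}$. Its Euclidean norm is $\sqrt{|Q_i\cap K|}$. By regularity, it lies within distance $\lambda\sqrt{3q}$ of a vector of norm $\sqrt{qj\pi_i}$. Therefore
$$\Big|\sqrt{|Q_i\cap K|/q}-\sqrt{j\pi_i}\Big|\le\sqrt3\,\lambda.$$
If $t=|Q_i\cap K|+1$ were a threshold, its band $b=\lfloor\sqrt{t/q}\rfloor$ would satisfy
$$\big|b-\sqrt{j\pi_i}\big|\le\sqrt3\,\lambda+2\le2\lambda,$$
because $\lambda\ge8$. This would put $i$ in $Z$, a contradiction. ∎

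By Claim D, no query distinguishes $K$ from $K\cup\{x\}$. Both sets have size between $k/2$ and $k$. This contradicts our assumption and proves Theorem 1. ∎

## 5 Applications

**Feedbacks with few thresholds.**

*Proof of Theorem 2.* Let $q$ be the smallest admissible integer. Since $\alpha+1$ is admissible, $q\le2\alpha$.

Let $M\le k^r$ be the product of $t-1$ over all thresholds $t>1$. Every integer that is at least $2$ and does not divide $M$ is admissible. Since $\operatorname{lcm}(1,\dots,a)\ge2^{a-1}$, it follows that $q\le r\log_2k+2$.

Finally,
$$\omega\le r\big(\sqrt{\alpha/q}+1\big)\le3r\sqrt{\alpha/q}.$$
Thus $q^2\omega=O(r^{5/2}\sqrt\alpha\log^{3/2}k)$, and Theorem 1 gives the bound. ∎

**Threshold Group Testing.** This is the case $r=1$ of Theorem 2. If the threshold $t\le k/2$ is even, then $q=2$ is admissible. For $\ln n\ge k^{200}$, Theorems 1 and 3 then give
$$\Omega\Big(\frac{k^2\log n}{\sqrt t\,\log^3k}\Big)\ \le\ m_f(n,t,k)\ \le\ O(k^2\log k\log n).$$

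**Logarithmic counters.** Suppose that a query returns the number of binary digits of the count. The thresholds are $1,2,4,\dots$, so $q=2$ is admissible and $\omega=O(\sqrt k)$. For $\ln n\ge k^{200}$, this uncapped feedback needs $\Omega(k^{3/2}\log n/\log^3k)$ queries.

**Detectors with a floor, a cap and a step.**

*Proof of Theorem 4.* The thresholds of $g$ are $1$ and the multiples of $\Delta$ in $(\beta,\alpha]$. So $q=\Delta$ is admissible.

The thresholds other than $1$ occupy at most $\sqrt\alpha-\sqrt\beta+2\le3w/\sqrt\alpha$ bands. Each of these bands contributes at most $2\sqrt\alpha$ to the weight. Hence $\omega\le7w$, and Theorem 1 gives
$$m_g(n,0,k)\ge m_g(n,k/2,k)=\Omega\Big(\frac{k^2\log n}{w\log^3k}\Big).$$

If $\beta\ge2$, apply Theorem 1 again with $\beta$ in place of $k$. The only threshold is now $1$, so $m_g(n,0,k)=\Omega(\beta^2\log n/\log^3k)$.

For the upper bounds, note that for $s\ge1$,
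$$r(s)\ge\max\big\{1,\ (\min\{s,\alpha\}-\beta)/\Delta\big\}.$$
Therefore $s^2/r(s)$ is at most:

* $\Delta k^2/w$, if $s\ge\alpha$;
* $4\beta^2$, if $s\le2\beta$;
* $2\Delta s\le2\Delta k^2/w$, if $2\beta<s<\alpha$.

Theorem 3 now gives both statements. The second uses only the case $s\ge\alpha$. ∎

## 6 Constructions of combinatorial tools

### 6.1 Homogeneous sets

*Proof of Lemma 1.* Use the inner product $\langle a,a'\rangle=\frac1m\sum_ia_ia'_i$ and its norm $\|\cdot\|$. Choose a nonempty $U'\subseteq U$ that maximizes
$$\|p(U')\|^2+H^{-1}\ln|U'|.$$
Squared norms of profiles lie in $[0,1]$, so $|U'|\ge e^{-H}|U|$. Put $a=p(U')$ and
$$V=\big\{z\in U':\ \langle p(\{z\}),a\rangle\ge\|a\|^2-1/H\big\}.$$

The function $\langle p(\{z\}),a\rangle-\|a\|^2$ has mean zero on $U'$ and is at most $1$. Hence $|V|\ge|U'|/(H+1)\ge e^{-2H}|U|$.

Let $X\subseteq V$ be nonempty. The choice of $U'$ gives $\|p(X)\|^2\le\|a\|^2+H^{-1}\ln(|U'|/|X|)$. The definition of $V$ gives $\langle p(X),a\rangle\ge\|a\|^2-1/H$. Therefore
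$$\|p(X)-a\|^2\le\frac{2+\ln(H+1)+\ln(|V|/|X|)}{H}\le4\,\frac{\ln H+\ln(|V|/|X|)}{H}.$$
Apply this to $X$ and to $V$. The triangle inequality and $\|\cdot\|_1\le m\|\cdot\|$ finish the proof. ∎

### 6.2 Sunflowers

*Proof of Lemma 2.* Suppose the conclusion fails. For each set $A$ of size $j-1$, take a maximal family of pairwise disjoint $j$-sets $P$ with $A\cup P\in\mathcal F$. Let $C(A)$ be its union. Then $|C(A)|\le jR$, and $C(A)$ meets $F\setminus A$ whenever $A\subseteq F\in\mathcal F$.

Fix $F\in\mathcal F$. Call $X\subseteq F$ *closed* if $C(A)\cap F\subseteq X$ for every $(j-1)$-subset $A$ of $X$. Intersections of closed sets are closed, and no closed set has size exactly $j-1$.

Let $X_1,\dots,X_s$ be the closed proper subsets of $F$. For $I\subseteq\{1,\dots,s\}$, put $X_I=\bigcap_{a\in I}X_a$, with $X_\emptyset=F$. By inclusion–exclusion, the number of $(j-1)$-subsets of $F$ that lie in no $X_a$ is
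$$\sum_I(-1)^{|I|}\binom{|X_I|}{j-1}.$$

For $I\neq\emptyset$ we have $|X_I|\le2j-2$ and $|X_I|\ne j-1$, so the term is divisible by the prime $j$. The term for $I=\emptyset$ is $\binom{2j-1}{j-1}\equiv1\pmod j$. The sum is therefore nonzero, and some $(j-1)$-subset $A_0$ of $F$ lies in no closed proper subset.

Consequently, $F$ can be built from $A_0$ in $j$ steps. Each step selects a $(j-1)$-subset $A$ of the current set and adds one element of $C(A)$. There are at most $v^{j-1}$ choices of $A_0$ and at most $4^jjR$ choices per step. So $|\mathcal F|\le v^{j-1}(4^jjR)^j$, a contradiction. ∎

### 6.3 Bundles

We use Okamoto's form [15] of the Chernoff bound. If $Y$ is binomial with mean $\mu$, then
$$\mathbb P\big[\,|\sqrt Y-\sqrt\mu|>\lambda\,\big]\le2e^{-\lambda^2}=2k^{-25}.\tag{4}$$
It follows from the usual Chernoff exponent, since $u\ln(u/\mu)-u+\mu\ge(\sqrt u-\sqrt\mu)^2$.

*Proof of Lemma 3.* Put $e_0=2\Lambda k^{-23}+jD$. Draw $z_1,\dots,z_j$ independently and uniformly from $V$. Let $c_{i,s}$ be the number of indices $a\le s$ with $z_a\in Q_i$. Let $I_i$ be the set of counts that make query $i$ irregular. Define
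$$\Phi_s=\sum_{i=1}^m\mathbb P\big[c_{i,s}+\mathrm{Bin}(j-s,p_i)\in I_i\big],$$
where the probability is over the binomial variable only. By (4), $\Phi_0\le2\Lambda k^{-23}$. The final value $\Phi_j$ is the number of irregular queries of the sample.

Separating one trial from each binomial variable gives
$$\Phi_s-\Phi_{s-1}=\sum_i\gamma_i\big(\mathbf 1[z_s\in Q_i]-p_i\big),$$
where the numbers $\gamma_i\in[-1,1]$ depend only on $z_1,\dots,z_{s-1}$.

Let $X$ be the set of values of $z_s$ for which this increment exceeds $D$. If $X$ is nonempty, averaging over $X$ gives $\|p(X)-p\|_1>D$. Homogeneity then forces $|X|<e^{-k}|V|$. So $\Phi_j\le e_0$ except with probability at most $je^{-k}$.

Now draw $2j-1$ elements independently from $V$, and put $v=|V|$. Since $j\le k/6$, we have $4^jje^{-k}+4j^2/v\le1/2$. So with probability at least $1/2$, the elements are distinct and *every* $j$-subset of them has at most $e_0$ irregular queries. The number of $(2j-1)$-sets with this property is at least
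$$\frac{v^{2j-1}}{2\,(2j-1)!}\ge\frac{v^{2j-1}}{(4j^2)^j}.$$

Group these sets by their counts modulo $q$ on $Z$, and let $\mathcal F$ be a largest group. Since $v\ge n^{2/5}$ and $n^{1/10}>4^{j+1}j^3$,
$$|\mathcal F|\ge v^{j-1}\Big(\frac{v}{4j^2n^{1/10}}\Big)^j>v^{j-1}\big(4^jj\,n^{1/5}\big)^j.$$

Lemma 2 gives a set $A$ and at least $n^{1/5}$ pairwise disjoint $j$-sets $P$ with $A\cup P\in\mathcal F$. Each $P$ is disjoint from $A$, so the counts of these sets agree modulo $q$ on $Z$.

Each $P$ has at most $e_0\le\Lambda k^{-5}$ irregular queries. By (2), there are at most $n^{1/100}$ possible sets of irregular queries. So at least $n^{1/10}$ of the sets $P$ share the same one, and they form the bundle. ∎

## 7 Existential upper bounds

*Proof of Theorem 3.* Generate each query independently, in two stages. First draw $p\in[\frac1{4k},1-\frac1{4k}]$ with density
$$\frac1{2\ln(2k)\,\min\{p,1-p\}}.$$
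Then include each element independently with probability $p$.

Take distinct sets $K,K'$ of allowed sizes, with $s=|K|\ge|K'|$, and pick $x\in K\setminus K'$. Expose $p$ and the membership of all elements except $x$. Suppose that $|Q\cap(K\setminus\{x\})|+1$ is a threshold. Then the membership of $x$ changes the answer for $K$ and does not affect the answer for $K'$. So the query distinguishes the two sets with conditional probability at least $\min\{p,1-p\}$.

For each threshold $t\le s$,
$$\int_0^1\mathbb P[\mathrm{Bin}(s-1,p)=t-1]\,dp=\frac1s.$$
Restricting the range of $p$ loses at most $1/(2k)\le1/(2s)$. Hence one query distinguishes the two sets with probability at least $r(s)/(4s\ln(2k))$.

Take $m\ge20\ln(2k)\ln n\cdot\max_ss^2/r(s)$ queries. A pair whose larger set has size $s$ remains undistinguished with probability at most $n^{-5s}$. There are at most $n^{4s}$ such pairs, and $\sum_{s=1}^kn^{-s}<1$. ∎

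The construction of [13] has several factors of $\log n$, which matter in our range of $n$. For the comparisons made in this paper we record a version with only one.

**Lemma 4.** *Let $k$ be sufficiently large, $n\ge2k$, $\alpha=\lceil\sqrt k\rceil$ and $f(s)=\min\{s,\alpha\}$. Then $m_f(n,0,k)=O(k\log n)$.*

*Proof.* Take $m=\lceil2000k\log_2n\rceil$ random queries, each containing each element independently with probability $p=\alpha/(20k)$. Put $a=\lceil8k\log_2n/\alpha\rceil$.

A query meets a fixed $2k$-set in at least $\alpha$ elements with probability at most $2^{-\alpha}$. For large $k$, at least $a$ queries do so with probability at most
$$(em2^{-\alpha}/a)^a\le2^{-\alpha a/2}\le n^{-4k}.$$

A query meets a fixed set of size $d\in[1,2k]$ in an odd number of elements with probability at least $\min\{pd,1\}/4$. The expected number of such queries is at least $25\max\{\alpha,d\}\log_2n$, which is at least $2a$. So there are fewer than $a$ of them with probability at most $n^{-3d}$.

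By the union bound, some sequence avoids all these events. For distinct $K,K'$, it contains a query that meets $K\triangle K'$ in an odd number of elements and meets $K\cup K'$ in fewer than $\alpha$. This query distinguishes them. ∎

## 8 Discussion of results and open directions

Over large domains, the $\sqrt k$ thresholds used in [13] cannot be replaced by $k^{o(1)}$ thresholds, however they are placed. The least number that allows $k^{1+o(1)}\log n$ queries lies between $k^{1/5-o(1)}$ and $\lceil\sqrt k\rceil$. We expect the exponent $1/2$ to be correct.

For a single threshold, the dependence on $k$ lies between $k^2/\sqrt t$ and $k^2$. Our proof imposes a congruence on every query whose count is within about $\sqrt t$ of the threshold. By Theorem 4, any polynomial improvement must distinguish one threshold from a block of about $\sqrt t$ consecutive even thresholds.

Two restrictions remain. Step 3 needs the freedom to choose $|K|$, so the exact-size problem of [4, 7] is still open. Homogeneous sets are found by shrinking the domain by a factor exponential in a power of $k$. We did not optimize the exponent $200$, but reaching domains of polynomial size appears to need a different idea.
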